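# Finding the best hard threshold in the Spektor–Lord–Willis problem: lower bounds and exact selection

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G05, 62G20, 45Q05

*Keywords:* Spektor–Lord–Willis problem, inverse problem, hard thresholding, oracle threshold, minimax lower bound, empirical risk minimization

**Abstract.** Ćmiel (2012) tuned a hard-threshold wavelet estimator of a sphere size intensity by empirical risk minimization. In simulations, the rule often found exactly the threshold that minimizes the realized $L^2$ loss. We study how far any rule can go in this direction, for sufficiently regular wavelets and Besov classes of smoothness $\sigma>3/(2p)$, with extra smoothness near the origin and some mass away from it. For Ćmiel's thresholds, the worst-case probability of finding the best one tends to zero for every rule. A list of $n^{3/(8\sigma+12)+o(1)}$ candidates is necessary and, for known $\sigma$, sufficient. The worst-case excess loss is at least $n^{-(16\sigma+5)/(16\sigma+24)+o(1)}$ in probability, and this exponent is attained when $p=\infty$ and $\sigma$ is known. If the factor $\sqrt j$ in the thresholds is made independent of the level $j$, a phase transition appears. An explicit statistic is exactly optimal with probability tending to one when $\sigma>5/2$, and no rule achieves this uniformly when $\sigma<5/2$.

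## 1. Introduction

Spheres with random radii in $[0,1]$ are centered at the points of a homogeneous Poisson process in an opaque medium, which is probed along a line. The half-lengths of the chords form a Poisson process $G^n$ on $[0,1]$ with intensity $ng$, where
$$g(u)=2uF(u),\qquad F(u)=\int_u^1 f(x)\,dx .$$
Here $n$ is the size of the experiment and $f$ is the intensity of the radii. Recovering $f$ is the Spektor–Lord–Willis (SLW) problem. It arises in the analysis of air voids in concrete and of grains in metals.

Spectral and kernel estimators for this problem were studied in [10] and [5], and estimators based on the wavelet–vaguelette decomposition (WVD) of [7] in [3,4]. The adaptive estimator of Ćmiel [4] uses hard thresholds with a common multiplier $T$, chosen by empirical risk minimization (ERM). The benchmark in [4] is the $T$ that minimizes the loss for the observed sample. Section 5 of that paper reports that ERM frequently finds this very value, and suggests that a lower maximal resolution level improves the chance of doing so. We ask what the best possible rule can achieve against this benchmark.

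For kernel estimators, Hall and Marron [12,13] showed that the loss-minimizing bandwidth can be estimated only very slowly. Work on wavelet threshold selection, such as [2,9,16], bounds expected risks and does not decide whether the loss-minimizing threshold can be found. The closest positive result we know is that of Donoho, Gavish and Romanov [8], whose singular value threshold typically attains exactly the minimal realized loss. Their signal has fixed rank. Over a Besov ball, polynomially many coefficients may lie near the threshold.

We treat a family of threshold profiles that includes the one in [4], under the assumptions of Section 2. The answer is governed by one exponent $\chi$, defined in (2).

- If $\chi<0$, a best threshold is, with probability tending to one, the largest normalized fine-scale coefficient away from the origin (Theorem 1).
- If $\chi>0$, no list of $\ell$ thresholds can be guaranteed to come within $hn^{2/(2\sigma+3)-1}$ of the minimal loss when $h\ge1$ and $\ell h^2$ is polynomially smaller than $n^\chi$ (Theorem 2).
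- The exponent of the list length is sharp (Theorem 3). So is the exponent of the excess loss of a single threshold, for the profile of [4] and $p=\infty$ (Theorem 4). Both procedures use $\sigma$.

The lower bound is a worst-case statement, so it does not contradict the simulations in [4], which concern four fixed intensities. We leave open whether exact selection is possible when $\chi=0$.

## 2. WVD-based estimator and its loss

Fix $r_0>3/2$, $1\le p,q\le\infty$, $3/(2p)<\sigma<r_0$, $\varepsilon\in(0,1/2)$ and $M,m>0$. Put $a=1/(2\sigma+3)<1/3$, so that the minimax rate in [4] is $n^{3a-1}$.

Let $\phi,\psi$ generate an orthonormal wavelet basis, be supported in $[0,N]$, and belong to $C^R$ for an integer $R\ge 4r_0/3+3$. This is more regularity than [4] requires, and it implies that $\psi$ has at least $R$ vanishing moments. The Besov ball $B_{\sigma pq}(M)$ consists of the functions whose coefficients satisfy
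$$\|\alpha_{0\cdot}\|_p+\big\|\big(2^{j(\sigma+1/2-1/p)}\|\beta_{j\cdot}\|_p\big)_{j\ge0}\big\|_q\le M .$$

Let $\mathcal F$ be the class of nonnegative $f\in B_{\sigma pq}(M)$ that are supported in $[0,1]$, coincide on $[0,\varepsilon]$ with a member of $B_{4\sigma/3,p,q}(M)$, and satisfy $F(\varepsilon)\ge m$. These functions are uniformly bounded. Compared with the class in [4], we have dropped the decay condition at zero and added the last condition.

We use the indices $\lambda=(j,k)$ with $j_3\le j\le J$ and $0\le k<2^j$, where
$$2^{j_3}\asymp n^{3/(8r_0+12)},\qquad 2^J=n^{b+o(1)},\qquad 3a/2<b<1 .$$
An index is *inner* if $\operatorname{supp}\psi_\lambda\subset[0,\varepsilon]$, and *outer* otherwise. With $\gamma_\lambda(u)=\psi_\lambda'(u)/(2u)$, the statistic $\hat\beta_\lambda=n^{-1}\int\gamma_\lambda\,dG^n$ is unbiased for $\beta_\lambda=\langle f,\psi_\lambda\rangle$. Define $\hat\alpha_{j_3k}$ in the same way from $\phi$.

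For a fixed $\kappa\in[0,1/2]$, let
$$\omega_j=\sqrt{2J\log2}\,(j/J)^\kappa,\qquad w_\lambda=\frac{\omega_j}{\sqrt n}\times\begin{cases}2^j,&\lambda\text{ outer},\\ 2^{3j/2},&\lambda\text{ inner},\end{cases}\qquad X_\lambda=\frac{|\hat\beta_\lambda|}{w_\lambda}.$$
Note that $\omega_j\asymp\sqrt{\log n}$ and $\omega_j^2\ge2j\log2$. The estimator is
$$\tilde f_n^T=\sum_{0\le k<2^{j_3}}\hat\alpha_{j_3k}\phi_{j_3k}+\sum_\lambda\hat\beta_\lambda\mathbb 1\{X_\lambda>T\}\psi_\lambda .$$
Up to a rescaling of $T$, estimator (14) of [4] is the case $\kappa=b=1/2$. The case $\kappa=0$ has the profile of the universal threshold.

The loss is $L(T)=\|\tilde f_n^T-f\|^2_{L^2(\mathbb R)}$. We integrate over the whole line so that Parseval's identity is exact. With $\xi_\lambda=\hat\beta_\lambda-\beta_\lambda$, for $T<T'$ we have
$$L(T')-L(T)=\sum_{T<X_\lambda\le T'}D_\lambda,\qquad D_\lambda=\beta_\lambda^2-\xi_\lambda^2=\hat\beta_\lambda^2-2\hat\beta_\lambda\xi_\lambda. \tag{1}$$
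Let $T^*$ be the smallest minimizer of $L$ on $[0,\infty)$, and let $L^*=L(T^*)$. The critical exponent is
$$\chi=a-\tfrac14B(a),\qquad B(\alpha)=b^{1-2\kappa}\alpha^{2\kappa}. \tag{2}$$
We always have $\chi\le3a/4<1/4$, and $\chi=3a/4$ when $\kappa=1/2$.

Below, "whp" means with probability tending to one uniformly over $\mathcal F$. Positive constants $c,C$ do not depend on $n,f,\lambda$. They may depend on a small auxiliary number $\eta$, except in exponents written as $C\eta$ or $O(\eta)$.

### Coefficients

The outer coefficients at level $j$ satisfy
$$\|(\beta_\lambda/w_\lambda)_k\|_p\le M\omega_j^{-1}2^{j/p}(n^a2^{-j})^{\sigma+3/2}. \tag{3}$$
Since $p(\sigma+3/2)>3$, this is $O(n^{-c})$ when $2^j\ge n^{3a/2}$. We also have
$$\sum_\lambda\min(\beta_\lambda^2,w_\lambda^2)\le n^{3a-1+o(1)}. \tag{4}$$
Indeed, let $\bar p=\min(p,2)$. Up to logarithms, the outer terms at level $j$ contribute at most
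$$\min\big(2^{3j}/n,\ n^{\bar p/2-1}2^{j(3-\bar p(\sigma+3/2))}\big),$$
which is largest at $2^j=n^a$. The inner terms obey the same bound with $j$ replaced by $4j/3$.

### Noise

We use the Komlós–Major–Tusnády approximation ([14]; see [11, Chapter 7, Section 5]). A unit Poisson process $\Pi$ and a Brownian motion $\mathbb B$ can be coupled so that, for all $S\ge2$ and $x>0$,
$$P\Big(\sup_{t\le S}|\Pi(t)-t-\mathbb B(t)|>C\log S+x\Big)\le Ce^{-cx}.$$
Writing $\gamma_\lambda(u)=2^{5j/2}\psi'(x)/(2(x+k))$ with $x=2^ju-k$ shows that $\|\gamma_\lambda\|_\infty+\|\gamma_\lambda'\|_1\le C2^{5j/2}/(k+1)$. A time change and integration by parts therefore give a centered Gaussian family $(\zeta_\lambda)$, with the covariances of $(\xi_\lambda)$, such that with probability at least $1-n^{-3}$,
$$|\xi_\lambda-\zeta_\lambda|\le e_\lambda:=\frac{C2^{5j/2}\log n}{n(k+1)}\quad\text{for all }\lambda. \tag{5}$$
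For outer indices, $e_\lambda/w_\lambda\le C(2^j\log n/n)^{1/2}=O(n^{-c})$.

The variance is $s_\lambda^2=n^{-1}\int\gamma_\lambda^2g\le C2^{3j}/(n(k+1))$. Put
$$v(u)=\|\psi'\|_2^2\,\frac{F(u)}{2u},\qquad t_f=\sqrt{v(\varepsilon)},\qquad t_\lambda=\frac{\omega_js_\lambda}{w_\lambda}.$$
Then $t_f\asymp1$, and $v$ is nonincreasing and Lipschitz away from zero. For outer indices,
$$t_\lambda^2=v(k2^{-j})+O(2^{-j})\le t_f^2+O(2^{-j}). \tag{6}$$

Variables $\zeta_\lambda$ whose wavelets have non-overlapping supports are independent. For outer $\lambda,\lambda'$ at levels $j\le j'$ with $t_\lambda,t_{\lambda'}\ge t_f/4$, bounding the covariance by $Cn^{-1}\|\gamma_\lambda\|_\infty\|\gamma_{\lambda'}\|_1$ gives
$$|\operatorname{corr}(\zeta_\lambda,\zeta_{\lambda'})|\le C2^{-(j'-j)/2}. \tag{7}$$

## 3. Exact selection

Fix $\tau$ with $3a/2<\tau b<\min(b,1/2)$, and define
$$\hat T=\max\{X_\lambda:\ \lambda\text{ outer},\ j>\tau J\}.$$
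If $\chi<0$, then $a<b/4$, so $\tau=1/2$ is admissible. With this choice $\hat T$ requires no knowledge of $\sigma,p,q,M$ or $m$.

**Theorem 1.** *Under the assumptions of Section 2, let $\chi<0$ and $\tau=1/2$. Then*
$$\inf_{f\in\mathcal F}P_f\big(L(\hat T)=L^*\big)\to1 .$$

The proof rests on two lemmas, valid for every $\chi$ and every admissible $\tau$. The first shows that one false fine-scale coefficient costs more than all the signal that a lower threshold could recover. The high cost of such coefficients in inverse problems is well known; see [1]. Put $d_n=(\log n)^{-2/3}$.

**Lemma 1.** *The following hold whp.*

(i) *For all outer $\lambda$, $|\xi_\lambda|/w_\lambda\le t_\lambda+d_n$.*

(ii) *For all inner $\lambda$, $|\xi_\lambda|/w_\lambda\le(\log n)^{-1/10}$.*

(iii) *$|\hat T-t_f|\le2d_n$, and $L(T)\ge L(\hat T)+n^{3a-1}$ for all $T<\hat T$.*

**Proof.** (i) The Gaussian tail bound gives
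$$P(|\zeta_\lambda|/w_\lambda>t_\lambda+d_n/2)\le2^{-j}\exp(-c\log^{1/3}n).$$
Sum over $\lambda$ and use (5).

(ii) Whp $G^n$ has no points below $u_n=n^{-1/2}(\log n)^{-1/4}$. We have $|\gamma_\lambda(u)|\le C2^{3j/2}/u$ and $g(u)\le Cu$. Hence, on this event, $\xi_\lambda$ differs by at most $C2^{3j/2}u_n\le Cw_\lambda(\log n)^{-3/4}$ from
$$\xi'_\lambda=n^{-1}\int_{u_n}^1\gamma_\lambda\,(dG^n-ng\,du).$$
The supports at one level have bounded overlap, so
$$\sum_kE(\xi'_\lambda)^4\le3\sum_ks_\lambda^4+n^{-3}\sum_k\int_{u_n}^1\gamma_\lambda^4g\le C2^{6j}n^{-2}(\log n)^{1/2}.$$
The sum of $E(\xi'_\lambda/w_\lambda)^4$ over all inner indices is thus $O((\log n)^{-1/2})$, and Markov's inequality applies.

(iii) The upper bound on $\hat T$ follows from (i), (3) and (6). For the lower bound, take $j=J$ and the multiples $k$ of $N$ with $k2^{-J}\in[\varepsilon,\varepsilon+1/\log n]$. This gives at least $c2^J/\log n$ independent variables $|\zeta_\lambda|/w_\lambda$. Each exceeds $t_f-d_n$ with probability at least $2^{-J}\exp(c\log^{1/3}n)$, so whp one of them does. Now use (3) and (5).

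By (3), the index attaining $\hat T$ has $D_\lambda\le-cw_\lambda^2\le-n^{2\tau b-1+o(1)}$. By (i) and (ii), every index with $X_\lambda\le\hat T$ has $|\beta_\lambda|\le Cw_\lambda$. By (4), the positive $D_\lambda$ among these sum to at most $n^{3a-1+o(1)}$. Since $2\tau b>3a$, the claim follows from (1). □

Fix $\eta\in(0,1/10)$. Call $\lambda$ *doubtful* if
$$j\le\tau J,\qquad X_\lambda\ge(1-\eta)t_f,\qquad|\xi_\lambda|>(\tfrac12-\eta)|\hat\beta_\lambda| .$$
On the event of Lemma 1, doubtful indices are outer and satisfy $X_\lambda\le C$ and $t_\lambda\ge t_f/4$. On the same event, every index with $X_\lambda>\hat T$ satisfies
$$D_\lambda\ge-Cw_\lambda^2\ \text{ if it is doubtful},\qquad D_\lambda\ge cw_\lambda^2\ \text{ otherwise}. \tag{8}$$

Call an outer index *large* if $|\beta_\lambda|>\eta t_fw_\lambda$. Put $y_\lambda=(\frac12-2\eta)\omega_j$ for large indices and $y_\lambda=(1-3\eta)\omega_j$ for the other outer indices. Let $S_n$ be the sum of $e^{-y_\lambda^2/2}$ over the outer indices with $j\le\tau J$.

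**Lemma 2.** *Whp every doubtful index satisfies $|\zeta_\lambda|\ge y_\lambda s_\lambda$. If $\chi<0$ and $\eta$ is small, then whp no index is doubtful. If $\chi\ge0$, then $S_n\le n^{\chi+C\eta}$, and whp at most $n^{\chi+C\eta}$ indices are doubtful.*

**Proof.** A doubtful index has $|\xi_\lambda|\ge(\frac12-\frac32\eta)t_fw_\lambda$. If it is not large, it has $|\xi_\lambda|\ge(1-2\eta)t_fw_\lambda$. The first claim follows from (5) and (6). By Markov's inequality, it remains to bound $S_n$.

Write $2^j=n^\alpha$, and note that $\alpha$ stays away from zero. We have $e^{-\omega_j^2/2}=n^{-B(\alpha)+o(1)}$. By (3), level $j$ contains at most $Cn^{\min(\alpha,a)}$ large indices. Its contribution to $S_n$ is therefore at most
$$n^{\min(\alpha,a)-B(\alpha)/4+C\eta}+n^{\alpha-B(\alpha)+C\eta}.$$
Since $B(\alpha)$ is nondecreasing and $B(\alpha)/\alpha$ is nonincreasing,
$$\min(\alpha,a)-\tfrac14B(\alpha)\le\chi\min(\alpha/a,1),\qquad \alpha-B(\alpha)\le\alpha(1-\tau^{2\kappa-1})+o(1).$$
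This proves the bound for $\chi\ge0$. If $\chi<0$, then $\kappa<1/2$. Both right-hand sides are then negative and bounded away from zero, so $S_n\to0$ for small $\eta$. □

**Proof of Theorem 1.** By Lemma 1, whp no $T<\hat T$ is optimal. By Lemma 2 and (8), whp all indices with $X_\lambda>\hat T$ have $D_\lambda>0$. Then $L$ is nondecreasing on $[\hat T,\infty)$. □

## 4. Minimax lower bound

Fix $f_0\in C^\infty\cap B_{\sigma pq}(M/2)$ that is positive on $(\varepsilon,1)$ and zero elsewhere, and put $m_0=\int f_0$.

**Theorem 2.** *Under the assumptions of Section 2, let $\chi>0$ and $m\le m_0$. Let $\ell_n,h_n\ge1$ satisfy $\ell_nh_n^2\le n^{\chi-\eta_0}$ for some $\eta_0>0$. Then, for all data-dependent, possibly randomized, sets $\mathcal T_n\subset[0,\infty)$ with at most $\ell_n$ elements,*
$$\inf_{f\in\mathcal F}P_f\Big(\min_{T\in\mathcal T_n}L(T)\le L^*+h_nn^{2a-1}\Big)\to0 .$$

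The functions used in the proof vanish on $[0,\varepsilon]$, so the theorem also holds for the class of [4]. Together with Theorem 1, it has the following consequences.

- For the estimator of [4], $\chi=3/(8\sigma+12)>0$. Every rule, including ERM, has vanishing worst-case probability of finding a best threshold, whatever the smoothness.
- For $\kappa=0$ and $b=1/2$, uniform exact selection is possible if $\sigma>5/2$ and impossible if $\sigma<5/2$.
- Raising the maximal resolution level can make selection easier. For $\kappa=0$ and $\sigma=2$, uniform exact selection is impossible with $b=1/2$ and possible with $b=3/4$.

We construct a prior under which, given the data, the loss near its minimum is a random walk with almost no drift. We need a standard type of bound for such walks.

**Lemma 3.** *Let $Y_1,\dots,Y_r$ be independent, with $|Y_i|\le1$, $EY_i^2\ge c_0$ and $|EY_i|\le\mu\le c_0/(24\sqrt r)$. For $H\ge1$, the probability that all partial sums are at least $-H$ is at most $(3+16/c_0)H/\sqrt r$.*

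**Proof.** We may assume $H\le\sqrt r$. Let $\varsigma$ be the minimum of $r$ and the first time the partial sums leave $[-H,\sqrt r]$. Up to that time, $U_i=H+1+Y_1+\dots+Y_i$ lies in $[0,4\sqrt r]$. Optional stopping gives
$$EU_\varsigma\le2H+\mu E\varsigma,\qquad(c_0-8\mu\sqrt r)E\varsigma\le EU_\varsigma^2\le4\sqrt r\,EU_\varsigma .$$
Hence $E\varsigma\le16H\sqrt r/c_0$ and $EU_\varsigma\le3H$. The event in question implies $\varsigma=r$ or $U_\varsigma>\sqrt r$. Apply Markov's inequality to both. □

**Proof of Theorem 2.** *Step 1: a family of intensities.* Let $t_0=t_{f_0}$ and $t_n=t_0+5d_n$. Fix a small $\eta>0$ and a point $u_0\in(\varepsilon,1)$ at which the function $v$ of $f_0$ equals $(1-\eta)t_0^2$. Choose $j$ with $2^j\asymp n^{a-\eta}$.

Call $\lambda=(j,k)$ *active* if $N$ divides $k$ and $\operatorname{supp}\psi_\lambda\subset\mathcal U=[u_0,u_0+1/\log n]$. There are $n^{a-\eta+o(1)}$ active indices. Their supports do not overlap, and they share one weight $w$.

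Obtain $f_1$ from $f_0$ by replacing every active coefficient with $t_nw/2$. Let $F_1,g_1,\bar s_\lambda$ denote $F,g,s_\lambda$ for $f_1$. By (6), for active indices,
$$\bar s_\lambda=(1+o(1))\sqrt{1-\eta}\;t_0w/\omega_j .$$
For uniformly bounded parameters $\theta_\lambda$ indexed by the active $\lambda$, define
$$\rho_\lambda=\frac{\gamma_\lambda}{n\bar s_\lambda},\qquad F_\theta=F_1\exp\Big(\sum_\lambda\theta_\lambda\rho_\lambda\Big),\qquad f_\theta=-F_\theta' .$$
This choice makes the active $\hat\beta_\lambda$ sufficient for $\theta$.

For $l\le R-1$ we have $\|\rho_\lambda^{(l)}\|_\infty\le C2^{j(l+1/2)}n^{-1/2}$ and $\|F_1^{(l)}\|_\infty\le C2^{jl}$. Hence
$$\|(f_\theta-f_1)^{(l)}\|_\infty\le C2^{j(l+3/2)}n^{-1/2},\qquad 0\le l\le R-2. \tag{9}$$
The same bound holds for $f_1-f_0$, with an extra factor $\sqrt{\log n}$. Use $l=0$ at the levels below $j$, and $l=R-2>\sigma$ with the vanishing moments at the other levels. The Besov norm of $f_\theta-f_0$ is then at most $C2^{j(\sigma+3/2)}\sqrt{\log n/n}\to0$. Moreover, $f_\theta-f_0$ is supported in $\mathcal U$, has integral zero, and tends to zero uniformly. So for large $n$ we have $f_\theta\in\mathcal F$ and $t_{f_\theta}=t_0$.

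Now let $\lambda'$ be an inactive index at level $i$. The contribution of $f_0$ to $\beta_{\lambda'}/w_{\lambda'}$ is $O(\sqrt n\,2^{-i(R+3/2)})=O(n^{-c})$, because $i\ge j_3$. The function $f_1-f_0$ contributes nothing. We claim that
$$|\langle f_\theta-f_1,\psi_{\lambda'}\rangle|\le C2^in^{-1/2}=o(w_{\lambda'}).$$
For $i\ge j$ this follows from (9) with $l=0$. For $i<j$, the inner product equals $\int\psi_{\lambda'}'(F_\theta-F_1)$, and
$$F_\theta-F_1=\frac{F_0\Psi'}{2u}+O\Big(\frac{2^j\sqrt{\log n}}n\Big),\qquad\Psi=\sum_\lambda\frac{\theta_\lambda\psi_\lambda}{n\bar s_\lambda},$$
where $F_0$ corresponds to $f_0$. Since $\|\Psi\|_\infty\le C2^{-j/2}n^{-1/2}$, another integration by parts bounds the main term by $C2^{3i/2-j/2}n^{-1/2}$. The remainder contributes $O(2^{i/2+j}\sqrt{\log n}/n)$. This proves the claim.

If the support of $\psi_{\lambda'}$ misses $\mathcal U$, only $f_0$ contributes to $\beta_{\lambda'}$. If it meets $\mathcal U$, then $t_{\lambda'}=\sqrt{1-\eta}\,t_0+o(1)$. In both cases Lemma 1 gives, whp and for all inactive $\lambda'$,
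$$X_{\lambda'}\le t_0+2d_n,\qquad\text{and}\qquad D_{\lambda'}<0\ \text{ if }X_{\lambda'}>\hat T. \tag{10}$$

*Step 2: the prior.* We use moment matching, a device familiar from functional estimation [15]. Fix an integer $K\ge1/\eta$. Take the Gauss quadrature rule for the normal law with mean $0$ and variance $1/2$, with $2K+1$ nodes. Its weights are positive and its Vandermonde matrix is invertible. We can therefore perturb the weights so that the moments of order below $2K$ are preserved and the moment of order $2K$ increases.

Call the resulting probability measure $\nu$, and its moment generating function $\mathcal M$. Then $\log\mathcal M(x)=x^2/4+cx^{2K}+\dots$ near zero, so
$$\Upsilon(x):=2\mathcal M'(x)/\mathcal M(x)-x\sim4Kc\,x^{2K-1}\qquad(x\to0). \tag{11}$$

For active indices put
$$z_\lambda=\frac{t_nw}{2\bar s_\lambda},\qquad Z_\lambda=\frac{\hat\beta_\lambda-t_nw/2}{\bar s_\lambda},\qquad x_\lambda=Z_\lambda-z_\lambda=\frac{\hat\beta_\lambda-t_nw}{\bar s_\lambda}.$$
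The Poisson likelihood ratio is exactly
$$\frac{dP_{f_\theta}}{dP_{f_1}}=\prod_\lambda e^{\theta_\lambda Z_\lambda-A_\lambda(\theta_\lambda)},\qquad A_\lambda(\theta)=n\int(e^{\theta\rho_\lambda}-1-\theta\rho_\lambda)g_1=O(1).$$
Let the $\theta_\lambda$ be independent, with laws $C_\lambda e^{A_\lambda(\theta)-\theta z_\lambda}\nu(d\theta)$. The normalizing constants satisfy $C_\lambda=e^{O(\sqrt{\log n})}$. From now on, probabilities refer to the joint law of $\theta$ and the data. It suffices to show that the event in the theorem has probability tending to zero under this law.

The data have density $\prod_\lambda C_\lambda\mathcal M(x_\lambda)$ with respect to $P_{f_1}$, so the $x_\lambda$ are independent. Given the data, the $\theta_\lambda$ are independent, with laws proportional to $e^{\theta x_\lambda}\nu(d\theta)$. In particular, $2\theta_\lambda-x_\lambda$ has conditional mean $\Upsilon(x_\lambda)$.

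*Step 3: reduction to a random walk.* For active indices,
$$\beta_\lambda=\int\gamma_\lambda g_1e^{\theta_\lambda\rho_\lambda}=t_nw/2+\bar s_\lambda\big(\theta_\lambda+O(2^{j/2}n^{-1/2})\big).$$
Let $\mathcal P$ be the set of active indices with $\hat\beta_\lambda/w\in[t_0-2d_n,2t_0]$. By Lemma 1, whp it contains every active index with $X_\lambda>\hat T$. Put $\Omega=w2^jn^{-1/2}$ and
$$Y_\lambda=\frac{\hat\beta_\lambda\bar s_\lambda}{\Omega}(2\theta_\lambda-x_\lambda),\qquad V(T)=\sum_{\lambda\in\mathcal P}Y_\lambda\big(\mathbb 1\{X_\lambda\le T\}-\mathbb 1\{X_\lambda\le t_n\}\big).$$
On $\mathcal P$ we have $\hat\beta_\lambda\bar s_\lambda/\Omega\asymp1$, and
$$\sum_{\lambda\in\mathcal P}|D_\lambda/\Omega-Y_\lambda|\le C2^{3j/2}n^{-1/2}\to0 .$$
By (1) and (10), whp the quantity $(L(T)-L(t_n))/\Omega$ is at least $V(T)-1$ for all $T\ge\hat T$, and at most $V(T)+1$ for all $T\ge t_0+2d_n$.

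Call $T$ *successful* if $L(T)\le L^*+h_nn^{2a-1}$. Since $h_n<n^a$, Lemma 1 excludes $T<\hat T$. So whp every successful $T$ satisfies
$$V(T)\le V(T')+H\quad\text{for all }T'\ge t_0+2d_n,\qquad H:=h_nn^{3\eta}. \tag{12}$$

*Step 4: counting the steps.* Let $\varphi$ be the standard normal density. Since $z_\lambda\sim\omega_j/(2\sqrt{1-\eta})$,
$$Q:=\sum_{\lambda\text{ active}}C_\lambda\varphi(z_\lambda)=n^{\chi+O(\eta)} .$$
Define $\Delta$ by $\Delta^{2K}=n^\eta Q^{-1/2}$. For small $\eta$ we have $n^{-\eta}\le\Delta\le n^{-c}$ and $H\le Q^{1/2}$.

Let $\mathcal N(I)$ be the number of $\lambda\in\mathcal P$ with $X_\lambda-t_n\in I$. On $\mathcal P$ we have $x_\lambda=(X_\lambda-t_n)w/\bar s_\lambda$, where $w/\bar s_\lambda\asymp z_\lambda\asymp\sqrt{\log n}$. By (5), under $P_{f_1}$ the variable $Z_\lambda$ is within $n^{-1/4}$ of a standard normal variable, except with probability $n^{-3}$. Integrating $C_\lambda\mathcal M(x)\varphi(z_\lambda+x)$ therefore gives
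$$E\mathcal N(I)\asymp Q|I|\sqrt{\log n}$$
for intervals $I\subset[-2/\log n,2/\log n]$ of length at least $\Delta$. It also gives
$$E\mathcal N((d_n,\infty))\le Qe^{-c\log^{1/3}n},\qquad E|\mathcal P|\le Qe^{C\log^{1/3}n}.$$
By Chebyshev's and Markov's inequalities, the following hold with probability tending to one.

- $\mathcal N(I)\ge Q\Delta$ for each of the four intervals $I=\pm(\Delta,2\Delta)$, $\pm(2\Delta,3\Delta)$.
- $\mathcal N((1/\log n,2/\log n))\ge Q/\log n$.
- $\mathcal N((d_n,\infty))\le Qe^{-c\log^{1/3}n}$ and $|\mathcal P|\le Qn^{o(1)}$.

We may also assume that the active $X_\lambda$ are distinct. Indeed, $G^n$ has a point in every active set $\{\gamma_\lambda'\ne0\}$ with probability tending to one, and on that event their joint law is absolutely continuous.

*Step 5: conclusion.* Condition on data with these properties, and on any randomization. The $Y_\lambda$ are then independent, with bounded variances.

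If $X_\lambda\le t_n+d_n$, then $x_\lambda=o(1)$. Such a $Y_\lambda$ is bounded and has variance at least $c$. By (11), its mean has the sign of $X_\lambda-t_n$ and is of order $(|X_\lambda-t_n|\sqrt{\log n})^{2K-1}$. The remaining $Y_\lambda$ have means $O(\sqrt{\log n})$.

Consequently, if $|T-t_n|\ge2\Delta$ and $T\le t_n+d_n$, the conditional mean of $V(T)$ is at least $Q\Delta^{2K}=n^\eta Q^{1/2}$. If $T>t_n+d_n$, it is at least
$$Q(\log n)^{-2K}-CQ\sqrt{\log n}\,e^{-c\log^{1/3}n}\ge n^\eta Q^{1/2}.$$
By Kolmogorov's inequality, with probability tending to one $V$ stays uniformly within $n^{\eta/2}Q^{1/2}$ of its conditional mean. Since $V(t_n)=0$, condition (12) then forces $|T-t_n|<2\Delta$.

Fix such a $T\in\mathcal T_n$, and put $r=\lfloor Qn^{-5\eta}\rfloor\le Q\Delta$. Among the points $X_\lambda$ with $\lambda\in\mathcal P$, take the $r$ nearest above $T$ and the $r$ nearest at or below $T$. All lie within $3\Delta$ of $t_n$, so their $Y_\lambda$ have means of size at most
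$$n^{o(1)}\Delta^{2K-1}\le n^{2\eta+o(1)}Q^{-1/2}=o(r^{-1/2}).$$
Condition (12) requires that the increments of $V$ from $T$ stay at least $-H$ on both sides. The two sides are independent. By Lemma 3, after rescaling by a constant, this has probability at most $CH^2/r$.

A union bound over $\mathcal T_n$ bounds the probability of success by
$$o(1)+C\ell_nh_n^2n^{11\eta}/Q\le o(1)+n^{-\eta_0+O(\eta)},$$
which tends to zero for small $\eta$. □

## 5. A list of optimal length

About $n^a$ coefficients may exceed $\hat T$, and the data do not reveal which of them are doubtful. Nevertheless, a list of about $n^\chi$ thresholds is enough.

**Theorem 3.** *Under the assumptions of Section 2, let $\chi\ge0$ and $\eta_0>0$. There is a set $\mathcal T_n$, computed from the data, $\sigma$ and $\eta_0$, that has at most $n^{\chi+\eta_0}$ elements for large $n$ and satisfies*
$$\inf_{f\in\mathcal F}P_f(T^*\in\mathcal T_n)\to1 .$$

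**Proof of Theorem 3.** Put $\delta=n^{-\chi-\eta_0/2}$. By decreasing $\eta_0$, we may assume $\delta\ge n^{-1/4}$. Since $\tau b<1/2$, we then have $e_\lambda\le\delta w_\lambda$ for outer indices with $j\le\tau J$.

A *move* from a position $t$ chooses one of the at most $2J$ values of the weights, and goes to the smallest $X_\lambda>t$ with that weight. Let $\mathcal T_n$ consist of the points reachable in at most $\log\log n$ moves from
$$\{\hat T\}\cup(\delta\mathbb Z\cap[0,\log n]).$$
Its size is at most $n^{o(1)}/\delta$.

We first show that, for small $\eta$ and some constant $R_1$, whp every cell $(i\delta,(i+1)\delta]$ contains $X_\lambda$ for at most $R_1$ doubtful indices. Only indices with $t_\lambda\ge t_f/4$, and only $O(1/\delta)$ cells, need be considered.

Fix an integer $r\ge4/\eta_0$. Call two indices *neighbors* if their supports overlap and their levels differ by less than $i_0$. By (7), for a large constant $i_0$, the correlation matrix of any $r$ pairwise non-neighbors has its eigenvalues in $[1/2,1+\eta]$. The joint density of their variables $\zeta_\lambda/s_\lambda$ is then at most $C\prod_l\exp(-z_l^2/(2+2\eta))$.

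By (5) and Lemma 2, being doubtful in a given cell confines $\zeta_\lambda/s_\lambda$ to a deterministic set of measure at most $C\delta\sqrt{\log n}$, on which $|z|\ge y_\lambda$. The probability that this confinement holds for some $r$ pairwise non-neighbors is at most
$$\big(C\delta\sqrt{\log n}\;n^{\chi+C\eta}\big)^r\le n^{-r\eta_0/4}\le n^{-1}.$$
Each index has at most $C2^{i_0}$ neighbors. A union bound over the cells proves the claim with $R_1=Cr2^{i_0}$.

By Lemma 1, whp $T^*\ge\hat T$. Suppose that $T^*>\hat T$. For every $t\in[\hat T,T^*)$ we have
$$\sum_{t<X_\lambda\le T^*}D_\lambda<0. \tag{13}$$
By (8), the interval $(t,T^*]$ therefore contains a doubtful point. Letting $t\uparrow T^*$ shows that $T^*\le C$.

Let $t$ be the largest starting point below $T^*$. Then $t\ge\hat T$, and $(t,T^*]$ lies in one cell. Choose a doubtful index $\lambda$ in this interval with the largest weight. The negative terms in (13) sum to at least $-CR_1w_\lambda^2$. By (8), the interval contains at most a constant number $R_2$ of indices with weight $w_\lambda$. Thus $X_\lambda$ is reachable from $t$ in at most $R_2$ moves.

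If $X_\lambda<T^*$, repeat the argument with $t=X_\lambda$. Each repetition removes a doubtful index, so $T^*$ is reached in at most $R_1R_2$ moves. □

## 6. Empirical risk minimization

For the thresholds of [4], Theorem 2 with $\ell_n=1$ shows that no rule can guarantee an excess loss of order $n^{19a/8-1-\eta_0}$. We now attain this exponent for $p=\infty$. The criterion is a smoothed Stein estimate, as in Deledalle, Peyré and Fadili [6]. We use a kernel of high order and restrict the search to a short range above $\hat T$.

**Theorem 4.** *Under the assumptions of Section 2, let $\kappa=1/2$, $p=\infty$ and $\eta_0>0$. There is a rule $\check T$, depending on $\sigma$ and $\eta_0$, such that*
$$\inf_{f\in\mathcal F}P_f\Big(L(\check T)\le L^*+n^{-\frac{16\sigma+5}{16\sigma+24}+\eta_0}\Big)\to1 .$$

**Proof of Theorem 4.** Fix a small $\eta>0$. Let $\Lambda$ consist of the outer indices with $2^j\le n^{a+\eta}$ and the inner indices with $2^j\le n^{3a/4}$.

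*Step 1: whp $X_\lambda\le\hat T$ for all $\lambda\notin\Lambda$.* For inner $\lambda\notin\Lambda$, the extra smoothness gives $|\beta_\lambda|/w_\lambda\le M/\omega_j$, and Lemma 1 applies. For outer $\lambda\notin\Lambda$, (3) and (5) give $X_\lambda=|\zeta_\lambda|/w_\lambda+O(n^{-c})$.

Fix $\vartheta\in(1/2,1/(2\tau))$ and define $t$ by
$$t^2=t_f^2\Big(1-\frac{\vartheta\log J}{J\log2}\Big).$$
The function $v$ is Lipschitz near $\varepsilon$, and $v(u)\le t_f^2\varepsilon/u$ for $u\ge\varepsilon$. By (6) and the Gaussian tail estimate, the expected number of outer indices at level $j$ with $|\zeta_\lambda|/w_\lambda>t\pm J^{-2}$ is therefore of order
$$\frac{2^j}{J}\cdot J^{-1/2}\,2^{-jt^2/t_f^2}=J^{-3/2+\vartheta j/J}.$$
The sum over $j\le\tau J$ tends to zero. So whp $X_\lambda<t$ for all outer $\lambda\notin\Lambda$ at these levels.

It remains to show that $\hat T>t$ whp. Take levels in $[J-J/\log J,J]$ spaced $\lceil\log^2J\rceil$ apart. At each, take the outer indices with $N\mid k$ and $t_\lambda\ge t_f/4$. Count those with $|\zeta_\lambda|/w_\lambda>t+J^{-2}$ and $|\zeta_\lambda|\le Js_\lambda$. The expected count is at least $cJ^{\vartheta-1/2}/\log^3J\to\infty$.

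By (7), all pairwise correlations are $o(J^{-2})$. Hence each standardized bivariate density is $1+o(1)$ times the product density on $[-J,J]^2$. By Chebyshev's inequality, the count is positive whp.

*Step 2: estimating increments of the loss.* In this step all sums run over $\Lambda$, and $\lesssim$ hides a factor $n^{C\eta}$. Let $\delta=n^{-\eta}$, and let $\mathcal K$ be a smooth kernel supported in $[-1,1]$ of order at least $3/\eta$. For an interval $I\subset[0,\log n]$, put
$$I_\lambda=\{x:|x|/w_\lambda\in I\},\qquad W(I)=\sum w_\lambda^2\mathbb 1\{X_\lambda\in I\},\qquad\hat s_\lambda^2=n^{-2}\int\gamma_\lambda^2\,dG^n,$$
$$\Gamma_\lambda(y,s;I)=-\delta^{-2}\int_{I_\lambda}x\,\mathcal K'\Big(\frac{x-y}{\delta s}\Big)dx,\qquad\Gamma_\lambda(y,0;I)=0 .$$
With $E_n=n^{9a/4-1}$, we claim that whp, for all such $I$,
$$\Big|\sum\big(\hat\beta_\lambda\xi_\lambda\mathbb 1\{X_\lambda\in I\}-\Gamma_\lambda(\hat\beta_\lambda,\hat s_\lambda;I)\big)\Big|\lesssim n^{a-1/2}W(I)^{1/2}+E_n. \tag{14}$$

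Indices with $s_\lambda=0$ contribute nothing. The bounds of Section 2 give $s_\lambda\lesssim n^{a-1/2}$ for outer $\lambda\in\Lambda$, and
$$\max w_\lambda s_\lambda\lesssim E_n,\qquad\sum w_\lambda e_\lambda\lesssim E_n,\qquad\sum_{\text{inner}}w_\lambda^2s_\lambda^2\lesssim E_n^2. \tag{15}$$
Bernstein's inequality for Poisson integrals gives, whp, $|\hat s_\lambda^2-s_\lambda^2|\le C(s_\lambda e_\lambda+e_\lambda^2)$ for all $\lambda$. Hence $|\hat s_\lambda-s_\lambda|\le Ce_\lambda$. We may also truncate at $|\zeta_\lambda|\le s_\lambda\log n$, with errors smaller than any power of $1/n$.

Put $\tilde\beta_\lambda=\beta_\lambda+\zeta_\lambda$, and obtain $I'$ by rounding the endpoints of $I$ to $n^{-2}\mathbb Z$. The $\tilde\beta_\lambda$ split into $O(\log n)$ groups of independent variables. Below, Bernstein's inequality is applied within each group, with a union bound over the polynomially many $I'$.

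We first replace $(\hat\beta_\lambda,\xi_\lambda,\hat s_\lambda,I)$ in (14) by $(\tilde\beta_\lambda,\zeta_\lambda,s_\lambda,I')$. Differentiation shows that $\Gamma_\lambda$ is Lipschitz in $y$, in $s$ and in the endpoints of $I_\lambda$, with constant $\lesssim w_\lambda$. The indicator can change only on the event $\mathcal E_\lambda$ that $\tilde\beta_\lambda$ is within $2e_\lambda$ of an endpoint of $I'_\lambda$, and $P(\mathcal E_\lambda)\le Ce_\lambda/s_\lambda$. By (15) and Bernstein's inequality, the total change is whp
$$\lesssim\sum w_\lambda e_\lambda+\sum w_\lambda s_\lambda\mathbb 1_{\mathcal E_\lambda}\lesssim E_n. \tag{16}$$

Let $U_\lambda$ be the summand after this replacement, and let $\varphi_\lambda$ be the density of $\tilde\beta_\lambda$. Since $(x-\beta_\lambda)\varphi_\lambda(x)=-s_\lambda^2\varphi_\lambda'(x)$,
$$EU_\lambda=s_\lambda^2\int_{I'_\lambda}x\,\big(\mathcal K_{\delta s_\lambda}*\varphi_\lambda'-\varphi_\lambda'\big)(x)\,dx=O(n^{-2}),$$
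where $\mathcal K_h=h^{-1}\mathcal K(\cdot/h)$ and we used the order of the kernel.

Both terms of $U_\lambda$ are $\lesssim w_\lambda s_\lambda$ in absolute value. Within $s_\lambda\log n$ of $\beta_\lambda$, the density $\varphi_\lambda$ changes by a bounded factor over a distance $\delta s_\lambda$. Therefore
$$E|\Gamma_\lambda|\lesssim w_\lambda\int_{I'_\lambda}P(|\tilde\beta_\lambda-x|\le\delta s_\lambda)\,dx\lesssim w_\lambda s_\lambda\big(P(\tilde\beta_\lambda\in I'_\lambda)+n^{-2}\big).$$
It follows that $\sum EU_\lambda^2\lesssim\Sigma+E_n^2$, where $\Sigma=\sum w_\lambda^2s_\lambda^2P(\tilde\beta_\lambda\in I'_\lambda)$. Two more applications of Bernstein's inequality give, whp,
$$\Big|\sum U_\lambda\Big|\lesssim\Sigma^{1/2}+E_n,\qquad\Sigma\lesssim\sum w_\lambda^2s_\lambda^2\mathbb 1\{\tilde\beta_\lambda\in I'_\lambda\}+E_n^2 .$$
By (15) and (16), the last expression is $\lesssim n^{2a-1}W(I)+E_n^2$. This proves (14).

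*Step 3: the rule.* Call $T$ a *candidate* if it is one of the values $X_\lambda$ in $[\hat T,\log n]$ and
$$W((\hat T,T])\le n^{11a/4-1+\eta_0}.$$
Let $\check T$ be a candidate minimizing
$$\sum_{\lambda\in\Lambda}\Big(\hat\beta_\lambda^2\,\mathbb 1\{\hat T<X_\lambda\le T\}-2\Gamma_\lambda\big(\hat\beta_\lambda,\hat s_\lambda;(\hat T,T]\big)\Big),$$
and put $\check T=\hat T$ if there is no candidate.

Since $L(T^*)\le L(\hat T)$, Step 1 and (8) bound $W((\hat T,T^*])$ by a constant times the sum of $w_\lambda^2$ over the doubtful $\lambda\in\Lambda$. By Lemma 2, this sum is $\lesssim n^{3a/4}n^{2a-1}$. Also $T^*\le C$ whp, as shown after (13). So for small $\eta$, $T^*$ is whp a candidate.

By (1), Step 1 and (14), the criterion differs from $L(T)-L(\hat T)$ by $\lesssim n^{19a/8-1+\eta_0/2}$ at every candidate. Hence $L(\check T)-L^*\le n^{19a/8-1+\eta_0}$ whp, for small $\eta$. Finally, $1-19a/8=(16\sigma+5)/(16\sigma+24)$. □
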